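# Stability Costs a Factor of √d in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is stable, in the sense of Lai and Wei, if the Gram matrix of its actions is close to a deterministic matrix. Stability lets an analyst apply ordinary least squares and its textbook confidence intervals to adaptively collected data. Its cost in regret has been studied for multi-armed bandits but has remained open for linear bandits. We show that the minimax regret in dimension $d$, subject to a relative error $\varepsilon$ in the Gram matrix, is $\Theta(\min\{T,d^{3/2}\sqrt T/\varepsilon\})$ up to universal constants. The upper bound holds for every compact action set, uniformly over the unknown parameter. The lower bound holds on the unit ball. It shows that even stability within a constant factor multiplies the usual $d\sqrt T$ rate by $\sqrt d$. Furthermore, we give a stable index policy for action sets drawn from an unknown distribution, which attains the same rate up to a $\sqrt{\log T}$ factor for large $T$.

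## 1 Introduction

An adaptive experiment usually serves two purposes. It should treat its participants well while it runs, and it should leave behind data from which reliable conclusions can be drawn. These purposes can conflict, because most statistical procedures assume that the design was fixed before any outcome was seen.

We study this conflict in the *stochastic linear bandit* problem. In each of $T$ rounds, a learner selects a feature vector $a_t\in\mathbb R^d$ and observes a noisy reward with mean $\langle\theta,a_t\rangle$. Performance is measured by *regret*, the reward lost relative to the best available actions. The minimax regret is $d\sqrt T$ up to logarithmic factors, and optimistic algorithms such as LinUCB attain it (Dani et al., 2008; Rusmevichientong and Tsitsiklis, 2010; Abbasi-Yadkori et al., 2011).

### 1.1 Stability

A small regret says little about how the collected data can be analyzed.

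**Example 1 (Mobile health).** A study sends reminders described by $d$ features, such as timing and wording, and a bandit algorithm chooses them to increase physical activity. Afterwards, an analyst regresses activity on the features and reports a confidence interval for each coefficient.

Let $V_T=\sum_t a_ta_t^\top$, let $\hat\theta$ be the least squares estimator, and let $\sigma^2$ be the noise variance. The analyst treats

$$
Z_v=\frac{\langle v,\hat\theta-\theta\rangle}{\sigma\sqrt{v^\top V_T^{-1}v}} \tag{1}
$$

as a standard normal variable. Under adaptive sampling this can fail even asymptotically (Lai and Wei, 1982; Deshpande et al., 2018), and $Z_v$ can be of order $\sqrt d$ (Lattimore, 2023). Lai and Wei (1982) showed that normality is restored if $V_T$ is asymptotically equivalent to a deterministic matrix and no single observation dominates. The first condition is called *stability*.

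### 1.2 Main results

For multi-armed bandits, stability is inexpensive. UCB is stable (Khamaru and Zhang, 2024), although regret exactly of order $\sqrt T$ is incompatible with stability (Chen and Lu, 2026; Halder et al., 2026).

Less is known for linear bandits. Fan et al. (2025) analyzed LinUCB asymptotically on the unit ball. Praharaj and Khamaru (2025b) obtained stability with regret measured against a finite class of experts. Shen et al. (2026) argued that stabilizing the whole matrix can be too costly in regret, and proposed a weaker condition. To our knowledge, two questions have remained open. Is stability compatible with regret close to $\sqrt T$ on every action set? If so, how does its cost depend on the dimension?

We answer both. Among algorithms that keep $V_T$ within a factor $e^{\pm\varepsilon}$ of a deterministic matrix with probability $3/4$, the minimax regret is

$$
\Theta\Biggl(\min\Biggl\{T,\ \underbrace{d\sqrt T}_{\text{usual rate}}\times\underbrace{\frac{\sqrt d}{\varepsilon}}_{\text{cost of stability}}\Biggr\}\Biggr) \tag{2}
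$$

for all $d\ge2$, $T\ge1$ and $\varepsilon\in(0,1]$.

After the problem setup (Section 2), we prove a sensitivity bound for designs regularized by the log-determinant (Section 3). It needs no gap or curvature assumption, and it holds for perturbations of any size. The Phased Log-determinant Design algorithm (PLD, Section 4) uses it to attain (2). The Squared-Bonus Greedy algorithm (SBG, Section 5) handles action sets drawn from an unknown distribution. We then give the matching lower bound (Section 6) and show that both algorithms make (1) asymptotically normal, uniformly in $\theta$ (Section 7). Table 1 compares these results with earlier work.

**Table 1.** Stable algorithms for linear bandits. Our bounds are shown for failure probability $1/4$.

| Action set | Earlier work | This work |
|---|---|---|
| Unit ball | Asymptotic analysis of LinUCB (Fan et al., 2025) | $\Theta(\min\{T,d^{3/2}\sqrt T/\varepsilon\})$ (Theorems 5 and 7) |
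| Any compact set | None known to us | $O(d^{3/2}\sqrt T/\varepsilon)$ (Theorem 5) |
| I.i.d. sets | Regret against finitely many experts (Praharaj and Khamaru, 2025b) | $O(d^{3/2}\sqrt T(\sqrt{\log T}+1/\varepsilon))$ against the best action of each round, for large $T$ (Theorem 6) |

## 2 Problem Setup

At round $t$, the learner sees a set $\mathcal A_t\subset\mathbb R^d$, selects $a_t\in\mathcal A_t$, and observes $y_t=\langle\theta,a_t\rangle+\eta_t$. Given the history, $\mathcal A_t$ and $a_t$, the noise is 1-subgaussian: $\mathbb E[e^{s\eta_t}\mid\cdot\,]\le e^{s^2/2}$ for all $s$. The horizon $T$ is known. We consider two models.

- **Fixed action set.** Every $\mathcal A_t$ equals a known compact set $\mathcal A$, and $|\langle\theta,a\rangle|\le1$ on $\mathcal A$.
- **Random action sets.** Each $\mathcal A_t$ is drawn from the same unknown distribution, independently of the history. It consists of at most $K$ points of the unit ball, and $\|\theta\|\le1$. No bound will depend on $K$.

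The regret is

$$
\mathrm{Regret}(T)=\sum_{t=1}^T\Bigl(\max_{a\in\mathcal A_t}\langle\theta,a\rangle-\langle\theta,a_t\rangle\Bigr).
$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_M^2=v^\top Mv$, and $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$. We use the following standard bound.

**Lemma 1 (Moment inequality).** If the $i$-th coordinate of a random vector $\xi$ is $s_i$-subgaussian, then $(\mathbb E\|\xi\|^r)^{1/r}\le(2r\sum_is_i^2)^{1/2}$ for all $r\ge2$.

For positive semidefinite matrices, let

$$
\operatorname{dist}(A,B)=\inf\{s\ge0: e^{-s}B\preceq A\preceq e^sB\}.
$$

This distance satisfies the triangle inequality. It does not increase under a map $A\mapsto LAL^\top$, and $\operatorname{dist}(\sum_pA_p,\sum_pB_p)\le\max_p\operatorname{dist}(A_p,B_p)$.

**Definition 1 (Stability).** Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. An algorithm is $(\varepsilon,\delta)$-stable if, for every instance, there is a deterministic matrix $\Sigma\succeq0$ such that

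$$
\mathbb P[\operatorname{dist}(V_T,\Sigma)\le\varepsilon]\ge1-\delta .
$$

The matrix $\Sigma$ may depend on the instance, including $\theta$. It may not depend on the data or on the internal randomness of the algorithm. The condition of Lai and Wei corresponds to $\varepsilon,\delta\to0$ as $T\to\infty$.

## 3 General Bound on the Instability

We first add an intercept, replacing each action $a$ by $x=(1,a)$. Let $\bar d=d+1$. The lifted actions almost surely lie in a smallest subspace, of dimension $D\le\bar d$, which we identify isometrically with $\mathbb R^D$. Let $e$ be the projection of $(1,0)$ on this subspace, and reuse $\theta$ for the projection of $(0,\theta)$. Then $\langle e,x\rangle=1$, and $\langle\theta,x\rangle$ is the mean reward. Since $a$ is a linear function of $x$, it suffices to stabilize $\sum_tx_tx_t^\top$.

Let $\mathcal M$ be the set of matrices $\mathbb E[xx^\top]$ that a randomized policy can attain in one round. For a fixed action set, it is the convex hull of the matrices $xx^\top$. For random sets, it is a continuous linear image of the set of policies, which is weakly compact in $L^2$. In both cases, $\mathcal M$ is convex and compact and contains a positive definite matrix.

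Every $M\in\mathcal M$ satisfies $e^\top Me=1$, and $Me$ is the mean action. The expected one-round regret of $M$ is therefore

$$
\operatorname{gap}(M)=\max_{M'\in\mathcal M}\langle\theta,(M'-M)e\rangle\in[0,2].
$$

**Definition 2 (Regularized design).** For $g\in\mathbb R^D$, let

$$
M(g)=\arg\max_{M\in\mathcal M}\ \bigl\{\langle g,Me\rangle+\log\det M\bigr\}.
$$

The maximizer is unique and positive definite. The matrix $M(0)$ is the D-optimal design (Kiefer and Wolfowitz, 1960). For a fixed action set, $M(g)$ is the logdet-barrier design that Foster et al. (2020) used to control regret. We need to know how it moves with $g$.

**Theorem 2 (Sensitivity of the design).** Let $M=M(g)$, $M'=M(g')$ and $z=\|g'-g\|_M$. Then

$$
\operatorname{dist}(M',M)\le z,\qquad M'\succeq(1+z)^{-2}M,\qquad 0\le\langle g'-g,(M'-M)e\rangle\le z^2 .
$$

The perturbation is measured in the norm of the design itself. This is also the norm in which data from that design estimate $\theta$ well. The next lemma collects properties of the path $\gamma\mapsto M(\gamma\theta)$. The first two are familiar from interior-point methods (Nesterov and Nemirovskii, 1994).

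**Lemma 3.** Let $\gamma\ge0$ and $M=M(\gamma\theta)$. Then:

- (a) $M'\preceq(D+2\gamma)M$ for all $M'\in\mathcal M$;
- (b) $\gamma\operatorname{gap}(M)\le D$;
- (c) $\operatorname{tr}(M^{-1}M(\gamma'\theta))\le D$ for all $\gamma'\ge\gamma$;
- (d) $\gamma\operatorname{gap}(M(g'))\le2D+\|g'-\gamma\theta\|_M^2$ for all $g'$.

Both of our algorithms follow this path in phases.

**Definition 3 (Phases).** Given $\kappa\in(0,1]$, put $R=\bar d^{3/2}\sqrt T/\kappa$ and suppose that $T\ge4R$. There are $P=1+\lfloor\log_4(T/R)\rfloor$ phases. Phase $p$ ends at round $\lfloor4^{p-P}T\rfloor$, and its length is denoted by $n_p$. Let

$$
\kappa_p=\kappa\,(2/3)^{P-p},\qquad\gamma_1=0,\qquad\gamma_p=\kappa_p\sqrt{n_{p-1}/(4\bar d)}\quad(p\ge2).
$$

Appendix A verifies that $\gamma_p$ is nondecreasing and that

$$
n_1\le4R,\qquad n_p\ge\frac R2\ge\frac{2\bar d^3}{\kappa^2},\qquad\gamma_p\le\kappa\sqrt{\frac{n_p}{4\bar d}},\qquad\sum_{p\ge2}\frac{\bar d\,n_p}{\gamma_p}\le23R. \tag{3}
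$$

Let $W_p=\sum x_tx_t^\top$ and $\hat\theta_p=W_p^{+}\sum x_ty_t$, where the sums run over phase $p$ and $W_p^+$ is the pseudo-inverse. Set $\hat\theta_0=0$. The deterministic *target* of phase $p$ and the *error* entering that phase are

$$
M_p=M(\gamma_p\theta),\qquad z_p=\gamma_p\|\hat\theta_{p-1}-\theta\|_{M_p}.
$$

**Lemma 4 (Propagation of errors).** Suppose that the actions of phase $p$ are determined by $\mathcal G_p$, the history before the phase together with the action sets of the phase. Let $c>0$ be $\mathcal G_p$-measurable. On the event $W_p\succeq n_pM_p/(2c^2)$, for every $r\ge2$,

$$
\mathbb E[z_{p+1}^r\mid\mathcal G_p]^{1/r}\le c\,\kappa_{p+1}\sqrt r .
$$

When the estimated design is played, Theorem 2 allows $c=1+z_p$. The errors then obey a contracting recursion, so later phases repair an unlucky one. This is why (2) has no logarithmic factor.

## 4 An $O(d^{3/2}\sqrt T/\varepsilon)$-regret Algorithm for a Fixed Action Set

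In each phase, PLD computes the regularized design for the latest estimate and rounds it to a list of actions. Let $q=\bar d^2$. By Carathéodory's theorem, every $M\in\mathcal M$ is a convex combination of $q$ matrices $xx^\top$.

> **Algorithm 1: Phased Log-determinant Design (PLD)**
>
> If $T<4R$, play any fixed sequence of actions. Otherwise, for $p=1,\dots,P$:
>
> 1. Compute $\hat M_p=M(\gamma_p\hat\theta_{p-1})$ and write it as a convex combination $\sum_{i=1}^q\pi_i\,x^{(i)}x^{(i)\top}$.
> 2. Play each $x^{(i)}$ for $\lceil(n_p-q)\pi_i\rceil$ rounds. Play $x^{(1)}$ in the remaining rounds of the phase.
> 3. Compute $\hat\theta_p$.

**Theorem 5.** Let $\kappa=\varepsilon/(20\sqrt{2+\log(1/\delta)})$. For every compact action set and every $T$, Algorithm 1 is $(\varepsilon,\delta)$-stable and

$$
\mathbb E[\mathrm{Regret}(T)]\le100R=O\Bigl(\frac{d^{3/2}\sqrt{T(1+\log(1/\delta))}}{\varepsilon}\Bigr).
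$$

## 5 A Generalized Algorithm for Random Action Sets

When the distribution of the action sets is unknown, so is $\mathcal M$, and $M(g)$ cannot be computed. SBG reaches the same design online. Its index resembles that of LinUCB, but the confidence width is squared.

> **Algorithm 2: Squared-Bonus Greedy (SBG)**
>
> For $p=1,\dots,P$:
>
> 1. Set $U=n_p^{1/3}I$.
> 2. In the $s$-th round of the phase, play an available action $x$ that maximizes
> $$\gamma_p\langle\hat\theta_{p-1},x\rangle+s\,x^\top U^{-1}x,$$
> and update $U\leftarrow U+xx^\top$.
> 3. At the end of the phase, compute $\hat\theta_p$.

The algorithm makes the same choices in $\mathbb R^{\bar d}$ as in $\mathbb R^D$, so it need not know the span of the actions. Let $\lambda_0=\max_{M\in\mathcal M}\lambda_{\min}(M)$. This number lies in $(0,2]$ for every distribution, and the algorithm does not use it.

**Theorem 6.** Let

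$$
\kappa=\frac1{150}\min\Bigl\{\frac1{\sqrt{\log T}},\ \frac{\varepsilon}{\sqrt{2+\log(1/\delta)}}\Bigr\}.
$$

If $T$ exceeds a universal polynomial in $d$, $1/\lambda_0$, $1/\varepsilon$ and $\log(1/\delta)$, then Algorithm 2 is $(\varepsilon,\delta)$-stable and

$$
\mathbb E[\mathrm{Regret}(T)]=O\Bigl(d^{3/2}\sqrt T\Bigl(\sqrt{\log T}+\frac{\sqrt{1+\log(1/\delta)}}{\varepsilon}\Bigr)\Bigr).
$$

The first entry of the minimum protects the regret at confidence level $1/T$. The second protects stability at level $\delta$. Komiyama et al. (2024) used such a pair of confidence levels for replicable bandits, so that two costs add rather than multiply.

## 6 Regret Lower Bound for Stable Algorithms

No algorithm can improve on the dependence of Theorem 5 on $d$, $T$ or $\varepsilon$.

**Theorem 7.** There is a universal constant $c>0$ with the following property. Let $d\ge2$, let $\mathcal A$ be the Euclidean unit ball, and let the noise be standard Gaussian. Every algorithm that is $(\varepsilon,1/4)$-stable on the instances with $\|\theta\|=1$ satisfies

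$$
\sup_{\|\theta\|=1}\mathbb E[\mathrm{Regret}(T)]\ge c\min\Bigl\{T,\frac{d^{3/2}\sqrt T}{\varepsilon}\Bigr\}.
$$

The proof considers the map that sends $\theta$ to the typical direction of the played actions. Small regret keeps this map near the identity, so it cannot shrink volume everywhere. On the other hand, stability and a Cramér–Rao inequality bound its Jacobian determinant. Working with determinants lets us cover algorithms that explore very unevenly across directions.

**Remark 1 (Comparison with the upper bounds).** Theorems 5 and 7 together give (2). Theorem 7 also applies to a sufficiently fine finite net of the ball. Hence, for $\delta=1/4$, Theorem 6 is optimal up to a $\sqrt{\log T}$ factor, and up to a constant when $\varepsilon\le1/\sqrt{\log T}$. Taking $T=d^4$ and $d$ large shows that an algorithm with regret $d\sqrt T\,\mathrm{polylog}(dT)$ cannot even be $(1,1/4)$-stable.

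## 7 An Application to Statistical Inference

The guarantees above hold at finite $T$ for all parameters. The resulting normal approximation is therefore uniform. In particular, it covers nearly tied actions.

**Corollary 8.** Fix an action set, or a distribution of action sets, that spans $\mathbb R^d$. Suppose that the noise has constant conditional variance $\sigma^2>0$. Run Algorithm 1 or Algorithm 2, respectively, with $\varepsilon=\delta=\varepsilon_T$, where $1/\log T\le\varepsilon_T\to0$. Then the statistic (1), computed from all $T$ rounds, satisfies

$$
\sup_{\theta}\ \sup_{v\ne0}\ \sup_{u\in\mathbb R}\ \bigl|\mathbb P_\theta[Z_v\le u]-\Phi(u)\bigr|\to0,
$$

where $\Phi$ is the standard normal distribution function.

For a fixed action set, the usual intervals are thus valid with regret $O(\omega_T\sqrt T)$, for any prescribed $\omega_T\to\infty$. For random sets, the choice $\varepsilon_T=(\log T)^{-1/4}$ gives regret $O(\sqrt{T\log T})$.

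## 8 Related Work

Concentration of the pull counts has been established for UCB (Kalvit and Zeevi, 2021; Khamaru and Zhang, 2024), optimistic Thompson sampling (Yan and Zhong, 2026), and regularized algorithms (Halder et al., 2026). Praharaj and Khamaru (2025a) showed that several minimax-optimal algorithms are unstable. Chen and Lu (2026) and Wang et al. (2026) quantified the trade-off between regret and the variability of the counts. These works treat $K$ unrelated arms, for which $V_T$ is diagonal. Our lower bound comes from the rotation of the eigenvectors of $V_T$, which does not occur there. Banerjee et al. (2023) studied the growth of $\lambda_{\min}(\mathbb E V_T)$ on curved action sets.

**Inference without stability.** One can instead change the estimator (Deshpande et al., 2018; Zhang et al., 2020), or require stability only for a chosen target (Shen et al., 2026). Theorem 7 does not restrict these approaches.

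**Replicability.** A replicable algorithm repeats its output on fresh data when its random seed is reused (Impagliazzo et al., 2022). Replicable bandits were studied by Esfandiari et al. (2023), Komiyama et al. (2024), and Deb and Banerjee (2026). Neither property implies the other: a replicable design may vary with the seed, and a stable design need not repeat exactly. Impagliazzo et al. (2022) and Komiyama et al. (2024) proved one-dimensional lower bounds by combining continuity with a bound on how fast probabilities change with the parameter. In our proof, Brouwer's theorem and a determinant inequality play these two roles. Hopkins et al. (2024) obtained dimension-dependent costs for replicable mean estimation through isoperimetry.

**Sequential design.** With $\gamma_p=0$, SBG reduces to the greedy construction of D-optimal designs by Wynn (1970). Its analysis uses the duality between online learning and stochastic convex programming (Agrawal and Devanur, 2015).

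## 9 Discussion

We have determined the minimax regret of stable linear bandit algorithms up to constants, for failure probability $1/4$. Stability is attainable on every compact action set, and its worst-case cost is a factor of $\sqrt d/\varepsilon$.

Several questions remain. Our lower bound uses a rich action set, and the optimal rate for polynomially many actions may be smaller. We have not shown that the dependence on $\delta$ is optimal, or that the $\sqrt{\log T}$ term of Theorem 6 is needed. Corollary 8 keeps $d$ fixed, and a normal approximation with growing $d$ may require a smaller $\varepsilon$.

### 9.1 Summary for Practitioners

To analyze linear bandit data by ordinary least squares, add an intercept to the features used by the algorithm, refit in a few growing batches, and use a squared exploration bonus. In the worst case, a design that is predictable to relative error $\varepsilon$ can have small average regret only when $T\gg d^3/\varepsilon^2$. For shorter experiments, estimators that correct for adaptivity may be preferable.

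## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. *SODA*, 2015.
- D. Banerjee, A. Ghosh, S. Ray Chowdhury, and A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. *AISTATS*, 2023.
- Y. Chen and J. Lu. Bandit allocational instability. Preprint, 2026.
- V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- R. Deb and A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944, 2026.
- Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.
- H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, and G. Velegkas. Replicable bandits. *ICLR*, 2023.
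- W. Fan, K. Tan, and Y. Wei. Statistical inference under adaptive sampling with LinUCB. Preprint, 2025.
- D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
- B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, and K. Khamaru. Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.
- P. Hall and C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.
- R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.
- K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. Preprint, 2024.
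- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- J. Komiyama, S. Ito, Y. Yoshida, and S. Koshino. Replicability is asymptotically free in multi-armed bandits. arXiv:2402.07391, 2024.
- T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- S. Praharaj and K. Khamaru. On instability of minimax optimal optimism-based bandit algorithms. Preprint, 2025a.
- S. Praharaj and K. Khamaru. Avoiding the price of adaptivity: Inference in linear contextual bandits via stability. Preprint, 2025b.
- P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
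- Z. Shen, H. Zenati, N. Kallus, A. Gretton, K. Khamaru, and A. Bibaut. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- K. Wang, Y. Ye, and H. Zhong. Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841, 2026.
- H. Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 1970.
- S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014, 2026.
- K. Zhang, L. Janson, and S. Murphy. Inference for batched bandits. *NeurIPS*, 2020.

## Appendix A. Proofs on the General Bound

**Proof of Lemma 1.** Integrating the tail bound $\mathbb P[|\xi_i|>u]\le2e^{-u^2/(2s_i^2)}$ gives

$$
\mathbb E|\xi_i|^r\le2(2s_i^2)^{r/2}\,\Gamma(r/2+1)\le2(rs_i^2)^{r/2}.
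$$

Hence $\|\xi_i^2\|_{L^{r/2}}\le2rs_i^2$. Minkowski's inequality in $L^{r/2}$ gives the claim. ∎

**Proof of Theorem 2.** The first-order optimality condition for $M(g)$ is

$$
\operatorname{tr}(M(g)^{-1}Q)\le D+\langle g,(M(g)-Q)e\rangle\qquad\text{for all }Q\in\mathcal M. \tag{4}
$$

Let $A=M^{-1/2}M'M^{-1/2}$ and $N=A^{1/2}-A^{-1/2}$. Adding (4) for the pairs $(g,M')$ and $(g',M)$ gives

$$
\|N\|_F^2=\operatorname{tr}A+\operatorname{tr}A^{-1}-2D\le\langle g'-g,(M'-M)e\rangle .
$$

The vector $u=A^{1/2}M^{1/2}e$ has $\|u\|^2=e^\top M'e=1$. Since $A-I=NA^{1/2}$,

$$
\langle g'-g,(M'-M)e\rangle=\langle M^{1/2}(g'-g),Nu\rangle\le z\|N\|_F .
$$

Thus $\|N\|_F\le z$, and the third claim follows.

Every eigenvalue $\mu$ of $A$ satisfies $|\log\mu|\le|\mu^{1/2}-\mu^{-1/2}|\le z$, which is the first claim. If $\mu\le1$, then $\mu^{-1/2}\le1+z$, which gives the second. ∎

**Proof of Lemma 3.** By (4), $\operatorname{tr}(M^{-1}M')\le D+2\gamma$, which implies (a). For (b), take $Q$ with zero gap in (4) and note that the trace is nonnegative.

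Part (c) is trivial for $\gamma'=\gamma$. For $\gamma'>\gamma$, Theorem 2 gives $\langle\theta,(M(\gamma'\theta)-M)e\rangle\ge0$, and (4) gives the claim.

For (d), let $M'=M(g')$ and $z=\|g'-\gamma\theta\|_M$. By (4) for $g'$ and by Theorem 2,

$$
\gamma\langle\theta,(M-M')e\rangle=\langle g',(M-M')e\rangle+\langle g'-\gamma\theta,(M'-M)e\rangle\le D+z^2 .
$$

Adding (b) completes the proof. ∎

**Proof of (3).** The condition $T\ge4R$ implies $R\ge4\bar d^3/\kappa^2$. Put $\tau_p=4^{p-P}T$. Then $R\le\tau_1<4R$ and $\tau_p/2\le n_p\le\tau_p$. In particular, $n_p$ and $\gamma_p$ are nondecreasing, and the first three claims follow. Since $n_{p-1}\ge\tau_p/8$,

$$
\frac{\bar d\,n_p}{\gamma_p}\le\frac{\bar d\sqrt{32\bar d\,\tau_p}}{\kappa_p}=\sqrt{32}\,R\,(3/4)^{P-p}.
$$

The sum is at most $4\sqrt{32}\,R\le23R$. ∎

**Proof of Lemma 4.** Future action sets are independent of the history. The noise in phase $p$ therefore remains conditionally subgaussian when we also condition on $\mathcal G_p$, which fixes the actions. Hence the coordinates of

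$$
M_{p+1}^{1/2}(\hat\theta_p-\theta)=M_{p+1}^{1/2}W_p^{-1}\sum_tx_t\eta_t
$$

are subgaussian, with squared parameters summing to

$$
\operatorname{tr}(W_p^{-1}M_{p+1})\le\frac{2c^2}{n_p}\operatorname{tr}(M_p^{-1}M_{p+1})\le\frac{2c^2D}{n_p}.
$$

The last step is Lemma 3(c). By Lemma 1, the conditional $L^r$ norm of $z_{p+1}$ is at most $\gamma_{p+1}\,c\sqrt{4rD/n_p}\le c\,\kappa_{p+1}\sqrt r$. ∎

## Appendix B. Proofs on Algorithm 1

If $T<4R$, then $V_T$ is deterministic and the regret is at most $2T<8R$. We assume $T\ge4R$ from now on.

### B.1 Stability of Algorithm 1

Each $x^{(i)}$ is played at least $(n_p-q)\pi_i$ times, and the surpluses sum to $q$. Hence

$$
W_p=(n_p-q)\hat M_p+qQ_p\qquad\text{for some }Q_p\in\mathcal M. \tag{5}
$$

By (3),

$$
\frac q{n_p}\le\frac{\kappa^2}2,\qquad\frac{q(D+2\gamma_p)}{n_p}\le\frac{\bar d^3}{n_p}+\frac{\kappa\bar d^{3/2}}{\sqrt{n_p}}\le2\kappa^2 . \tag{6}
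$$

Apply Theorem 2 to $\hat M_p$ and Lemma 3(a) to $Q_p$. Together with (5) and (6), they give

$$
W_p\succeq\frac{n_pM_p}{2(1+z_p)^2},\qquad\operatorname{dist}(W_p,n_pM_p)\le z_p+2\kappa^2 . \tag{7}
$$

Let $r=2+\log(1/\delta)$, so that $\kappa\sqrt r=\varepsilon/20$. Lemma 4 with $c=1+z_p$ yields

$$
\|z_{p+1}\|_{L^r}\le\kappa_{p+1}\sqrt r\,(1+\|z_p\|_{L^r}).
$$

Since $z_1=0$, induction gives $\|z_p\|_{L^r}\le2\kappa_p\sqrt r\le1$. As $\sum_p\kappa_p\le3\kappa$, we obtain $\|\max_pz_p\|_{L^r}\le0.3\,\varepsilon$. By Markov's inequality, $\max_pz_p\le0.9\,\varepsilon$ with probability at least $1-3^{-r}\ge1-\delta$. On this event, (7) implies

$$
\operatorname{dist}\Bigl(\sum_pW_p,\ \sum_pn_pM_p\Bigr)\le0.9\,\varepsilon+2\kappa^2\le\varepsilon .
$$

The matrix $\sum_pn_pM_p$ is deterministic, so the algorithm is $(\varepsilon,\delta)$-stable.

### B.2 Regret bound of Algorithm 1

The first phase costs at most $2n_1\le8R$. By (5), phase $p\ge2$ costs at most $n_p\operatorname{gap}(\hat M_p)+2q$. We have $\mathbb Ez_p^2\le1$, and (6) gives $2q\le n_p/\gamma_p$. By Lemma 3(d), the expected cost of the phase is at most

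$$
\frac{(2D+2)\,n_p}{\gamma_p}\le\frac{4\bar d\,n_p}{\gamma_p}.
$$

By (3), the total is at most $8R+92R=100R$. This proves Theorem 5. ∎

## Appendix C. Proofs on Algorithm 2

Consider one phase and condition on the history before it. We drop the index $p$, and write $g=\gamma\theta$ and $\hat g=\gamma\hat\theta_{p-1}$. Thus $M=M(g)$, $z=\|\hat g-g\|_M$ and $\gamma\le\sqrt n$.

Let $x_s$ be the action played in the $s$-th round of the phase. For the analysis, fix a policy with moment matrix $M$. Let $x_s^*$ be its choice from the same action set, made with fresh randomness. The vectors $x_s^*$ are i.i.d.

**Lemma 9 (Tracking).** Let $\nu\in(0,1)$ and

$$
\beta=\frac{C_0D^2\log(4nD/\nu)}{\lambda_0\,n^{1/6}},
$$

where $C_0$ is a sufficiently large universal constant. Suppose that $z\le1/10$ and $\beta\le1/3600$. Then, with probability at least $1-\nu$,

$$
W\succeq\frac{nM}2,\qquad\operatorname{dist}(W,nM)\le8z+12\sqrt\beta,\qquad\sum_{s=1}^n\langle g,x_s^*-x_s\rangle\le nD .
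$$

### C.1 Stability and regret bound of Algorithm 2

**Proof of Theorem 6.** Take $\nu=\delta/(2T^2)$. Every phase has $n_p\ge R/2\ge\sqrt T$. The assumption on $T$ therefore ensures that $T\ge4R$, $\log T\ge2$, and $\beta\le\varepsilon^2/3600$ in all phases.

Let $\mathcal E$ be the event that the conclusions of Lemma 9 hold in every phase with $z_p\le1/10$. Then $\mathbb P[\mathcal E^c]\le\delta/(2T)$. Define

$$
Y=\max_{p\ge2}\ z_p\,\mathbf 1\bigl[W_{p-1}\succeq n_{p-1}M_{p-1}/2\bigr].
$$

Lemma 4 with $c=1$ gives $\|Y\|_{L^r}\le3\kappa\sqrt r$ for all $r\ge2$. Hence $\mathbb P[Y>9\kappa\sqrt r]\le3^{-r}$. The choices $r=\log T$ and $r=2+\log(1/\delta)$ give

$$
\mathbb P[Y>0.06]\le1/T,\qquad\mathbb P[Y>0.06\,\varepsilon]\le\delta/2 .
$$

On $\mathcal E\cap\{Y\le0.06\}$, induction from $z_1=0$ shows that $z_p\le Y$ and that the conclusions of Lemma 9 hold in every phase.

If moreover $Y\le0.06\,\varepsilon$, then $\operatorname{dist}(W_p,n_pM_p)\le0.48\,\varepsilon+0.2\,\varepsilon\le\varepsilon$ for all $p$. This happens with probability at least $1-\delta$, which proves stability.

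On $\mathcal E\cap\{Y\le0.06\}$, the regret of phase $p\ge2$ exceeds that of the actions $x_s^*$ by at most $n_pD/\gamma_p$. The regret of those actions is nonnegative, and its mean is at most $n_pD/\gamma_p$ by Lemma 3(b). The complementary event has probability at most $2/T$. By (3), the expected regret is at most $8R+46R+4$, which is the stated bound. ∎

### C.2 Proof of Lemma 9

Let $\lambda=n^{1/3}$, $U_s=\lambda I+\sum_{i\le s}x_ix_i^\top$ and $\Lambda_s=sU_{s-1}^{-1}$. Define

$$
A=\frac{M^{-1/2}U_nM^{-1/2}}n,\qquad B=\frac{M^{-1/2}WM^{-1/2}}n,\qquad B^*=\frac1n\sum_sM^{-1/2}x_s^*x_s^{*\top}M^{-1/2}.
$$

Recall that all lifted actions satisfy $\|x\|^2\le2$.

**(A) Two approximations.** Lemma 3(a) gives $\|M^{-1}\|\le(D+2\gamma)/\lambda_0\le3D\sqrt n/\lambda_0$. Hence $\|A-B\|\le\beta/D$.

The matrix Chernoff bound (Tropp, 2012) concerns an average of $n$ i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $\ell$. For $u\le1$, this average deviates from $I$ by more than $u$ with probability at most $2De^{-nu^2/(3\ell)}$. Taking $\ell=6D\sqrt n/\lambda_0$, we get $\|B^*-I\|\le\beta/D$ with probability at least $1-\nu/2$.

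**(B) The bonuses of the played actions.** Let $L_s=\log\det(M^{-1}U_s)$ and $b_s=x_s^\top U_{s-1}^{-1}x_s\le2/\lambda$. Then $L_s-L_{s-1}=\log(1+b_s)$, and

$$
b_s\le(1+b_s)\log(1+b_s)\le(1+2/\lambda)(L_s-L_{s-1}).
$$

Summation by parts and $L_n-L_0\le D\log(1+2n)$ give

$$
\sum_sx_s^\top\Lambda_sx_s=\sum_ss\,b_s\le nL_n-\sum_sL_{s-1}+n\beta .
$$

We have $\log\det(\Lambda_sM)=D\log s-L_{s-1}$, $\log n!\ge n\log n-n$, and $L_n=\log\det A+D\log n$. Therefore

$$
\sum_s\bigl(x_s^\top\Lambda_sx_s-\log\det(\Lambda_sM)\bigr)\le n(D+\log\det A+\beta). \tag{8}
$$

**(C) The bonuses of the comparison actions.** The variable $\xi_s=x_s^{*\top}\Lambda_sx_s^*$ lies in $[0,b]$, where $b=2n/\lambda$. Its mean given the earlier rounds is $m_s=\operatorname{tr}(\Lambda_sM)$. Let $\alpha=n^{-1/6}$, which is at most $1/2$ because $\beta\le1/3600$. By convexity, the conditional mean of $e^{-\alpha\xi_s/b}$ is at most $e^{-\alpha(1-\alpha)m_s/b}$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\nu/2$,

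$$
\sum_s\xi_s\ge(1-\alpha)\sum_sm_s-\frac b\alpha\log\frac2\nu .
$$

For every $\mu>0$ we have $(1-\alpha)\mu-\log\mu\ge1+\log(1-\alpha)\ge1-2\alpha$. Apply this to the eigenvalues of $\Lambda_sM$. Since $b/\alpha=2n^{5/6}$, we obtain

$$
\sum_s\bigl(x_s^{*\top}\Lambda_sx_s^*-\log\det(\Lambda_sM)\bigr)\ge n(D-\beta). \tag{9}
$$

**(D) Comparison of the two policies.** Assume that the events of (A) and (C) hold. Put $h=\|A-I\|$ and $\Delta=\frac1n\sum_s\langle g,x_s^*-x_s\rangle$. The selection rule gives

$$
\langle\hat g,x_s^*-x_s\rangle\le x_s^\top\Lambda_sx_s-x_s^{*\top}\Lambda_sx_s^* .
$$

Since $x=xx^\top e$ and $\|M^{1/2}e\|=1$, we also have

$$
\frac1n\sum_s\langle\hat g-g,x_s-x_s^*\rangle=\langle M^{1/2}(\hat g-g),(B-B^*)M^{1/2}e\rangle\le zh+2\beta .
$$

Combining these with (8) and (9) yields

$$
\Delta\le\log\det A+zh+4\beta . \tag{10}
$$

By (4), the comparison policy maximizes $\mathbb E[\langle g,x\rangle+x^\top M^{-1}x]$ over all policies. Thus $x_s^*$ almost surely maximizes $\langle g,x\rangle+x^\top M^{-1}x$ over the available actions. Comparing it with $x_s$ gives

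$$
\Delta\ge\operatorname{tr}B-\operatorname{tr}B^*\ge\operatorname{tr}A-D-2\beta . \tag{11}
$$

For $\mu>0$ we have $\mu-1-\log\mu\ge(\mu-1)^2/(2\max\{1,\mu\})$. Hence (10) and (11) imply

$$
\frac{h^2}{2(1+h)}\le\operatorname{tr}A-D-\log\det A\le zh+6\beta .
$$

If $h>1$, the left side is at least $h/4$, which is impossible for our $z$ and $\beta$. So $h^2/4\le zh+6\beta$, and $h\le4z+5\sqrt\beta$. It follows that

$$
\|B-I\|\le4z+6\sqrt\beta\le1/2 .
$$

This gives the first claim. It also gives the second, because $|\log\mu|\le2|\mu-1|$ for $\mu\ge1/2$. Finally, $h\le1/2$ and (10) give $\Delta\le Dh+zh+4\beta\le D$. ∎

## Appendix D. Proofs on the Lower Bound

This appendix uses the original, unlifted actions. Let $k=d-1$, index the coordinates by $0,\dots,k$, and let $e_0$ be the first basis vector. Let $\mathcal R$ be the supremum in Theorem 7. We may assume that $\mathcal R\le e^{-8}T/256$, since otherwise the theorem holds. All constants in $O(\cdot)$ are universal.

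For $\vartheta\in\mathbb R^k$, consider the instance

$$
\theta(\vartheta)=(1,\vartheta)/\sqrt{1+\|\vartheta\|^2},
$$

and let $\mathbb P_\vartheta$ be the law of the run. For a positive semidefinite matrix $V$, define its *direction*

$$
b(V)=(V_{10},\dots,V_{k0})/V_{00}.
$$

We set $b(V)=0$ if $V_{00}=0$ or if this vector has norm greater than 2. For $y\in\mathbb R^k$, let $L_y=[\,-y\mid I_k\,]\in\mathbb R^{k\times d}$. Outside the two exceptional cases,

$$
b(V)-y=L_yVe_0/V_{00}. \tag{12}
$$

**(A) Matrices near the stable limit have nearly the same direction.** Fix $\vartheta$ with $\|\vartheta\|\le1$, put $\theta=\theta(\vartheta)$, and let $\Sigma$ be the matrix of Definition 1. Call $V$ *central* if $\operatorname{dist}(V,\Sigma)\le3\varepsilon$.

An action $a$ with regret $\Delta_a=1-\langle\theta,a\rangle$ satisfies $\|a-\theta\|^2\le2\Delta_a$. We have $L_\vartheta\theta=0$, $\|L_\vartheta\|^2\le2$ and $\theta_0^2\ge1/2$. Therefore

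$$
\|L_\vartheta a\|^2\le4\Delta_a,\qquad a_0^2\ge1/4-2\Delta_a .
$$

By Markov's inequality and stability, some outcome has both $\mathrm{Regret}(T)\le2\mathcal R$ and $\operatorname{dist}(V_T,\Sigma)\le\varepsilon$. Every central $V$ is within distance $4\varepsilon\le4$ of this $V_T$. Hence

$$
\operatorname{tr}(L_\vartheta VL_\vartheta^\top)\le8e^4\mathcal R,\qquad e^{-4}T/8\le V_{00}\le e^4T. \tag{13}
$$

By the Cauchy–Schwarz inequality,

$$
\frac{\|L_\vartheta Ve_0\|^2}{V_{00}^2}\le\frac{\operatorname{tr}(L_\vartheta VL_\vartheta^\top)}{V_{00}}\le\frac{64e^8\mathcal R}{T}\le\frac14 .
$$

So no central matrix is exceptional, and

$$
\|b(V)-\vartheta\|\le1/2\qquad\text{for all central }V. \tag{14}
$$

Let $L_*=L_{b(\Sigma)}$ and $G=L_*\Sigma^{1/2}$. By (12), $L_*\Sigma e_0=0$. Since $L_\vartheta=L_*+(b(\Sigma)-\vartheta)e_0^\top$, it follows that $L_*\Sigma L_*^\top\preceq L_\vartheta\Sigma L_\vartheta^\top$. Thus (13) gives

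$$
\|G\|_F^2=O(\mathcal R). \tag{15}
$$

A central $V$ can be written as $\Sigma+\Sigma^{1/2}E\Sigma^{1/2}$ with $\|E\|\le e^{3\varepsilon}-1=O(\varepsilon)$. Put $\zeta(V)=E\Sigma^{1/2}e_0/V_{00}$. Then (12) and (13) give

$$
b(V)=b(\Sigma)+G\zeta(V),\qquad\|\zeta(V)\|=O(\varepsilon/\sqrt T). \tag{16}
$$

**(B) A smooth average of the direction.** Stability holds only with probability $3/4$, so $b(V_T)$ may have a large variance. We remove the atypical runs with a smooth weight. Define

$$
p_\vartheta(V)=\mathbb P_\vartheta[\operatorname{dist}(V_T,V)\le2\varepsilon],\qquad\varphi(p)=\max\{p-1/4,0\}^2,\qquad w_\vartheta(V)=\varphi(p_\vartheta(V)),
$$

and

$$
F(\vartheta)=\frac{\mathbb E_\vartheta[w_\vartheta(V_T)\,b(V_T)]}{\mathbb E_\vartheta[w_\vartheta(V_T)]}.
$$

If $\operatorname{dist}(V,\Sigma)\le\varepsilon$, then $p_\vartheta(V)\ge3/4$. Hence the denominator is at least $3/16$.

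If $p_\vartheta(V)>1/4$, then the events $\operatorname{dist}(V_T,V)\le2\varepsilon$ and $\operatorname{dist}(V_T,\Sigma)\le\varepsilon$ intersect, so $V$ is central. Thus $F(\vartheta)$ is an average of directions of central matrices, and (14) gives

$$
\|F(\vartheta)-\vartheta\|\le1/2\qquad\text{for }\|\vartheta\|\le1. \tag{17}
$$

Relative to a run with pure-noise rewards, $\mathbb P_\vartheta$ has density $\exp(\langle\theta,\sum_ta_ty_t\rangle-\theta^\top V_T\theta/2)$. This density is continuously differentiable in $\vartheta$ as an element of $L^1$, because $\sum_t|y_t|$ has all exponential moments. Consequently, $p_\vartheta(\cdot)$ is continuously differentiable in the supremum norm. Since $b$ is bounded and $\varphi'$ is Lipschitz, $F$ is continuously differentiable.

**(C) The Jacobian determinant is small.** Fix $\vartheta$ with $\|\vartheta\|\le1$. Let $J$ be the Jacobian of $\vartheta\mapsto\theta(\vartheta)$, which satisfies $\|J\|\le1$ and $J^\top\theta=0$. The score of the run is $S=J^\top\sum_ta_t\eta_t$, and

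$$
\mathbb E_\vartheta\|S\|^2=\mathbb E_\vartheta\sum_t\|J^\top(a_t-\theta)\|^2\le2\mathcal R. \tag{18}
$$

We have $\nabla_\vartheta p_\vartheta(V)=\mathbb E_\vartheta[\mathbf 1[\operatorname{dist}(V_T,V)\le2\varepsilon]\,S]$. Differentiate $F$, and exchange the two independent runs in the term containing $\nabla_\vartheta p_\vartheta$. This gives $F'(\vartheta)=\mathbb E_\vartheta[\psi(V_T)S^\top]$, where

$$
\psi(V)=\frac{w_\vartheta(V)\bigl(b(V)-F(\vartheta)\bigr)+\mathbb E_{V'}\Bigl[\varphi'(p_\vartheta(V'))\,\mathbf 1[\operatorname{dist}(V,V')\le2\varepsilon]\,\bigl(b(V')-F(\vartheta)\bigr)\Bigr]}{\mathbb E_\vartheta[w_\vartheta(V_T)]}
$$

and $V'$ is an independent copy of $V_T$.

Both $\varphi$ and $\varphi'$ are bounded on $[0,1]$ and vanish on $[0,1/4]$. Hence every direction that appears in $\psi$ with a nonzero coefficient belongs to a central matrix. By (16), we can write $\psi(V_T)=G\xi$ with $\|\xi\|=O(\varepsilon/\sqrt T)$ for every outcome.

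For random vectors $X,S\in\mathbb R^k$, the Cauchy–Schwarz inequality for Gram determinants states that

$$
(\det\mathbb E[XS^\top])^2\le\det\mathbb E[XX^\top]\cdot\det\mathbb E[SS^\top].
$$

Write $G=(GG^\top)^{1/2}Q$, where $Q$ has orthonormal rows, and take $X=G\xi$. Then

$$
(\det F'(\vartheta))^2\le\det(GG^\top)\cdot\det\mathbb E[Q\xi\xi^\top Q^\top]\cdot\det\mathbb E[SS^\top].
$$

Each of these three $k\times k$ determinants is at most $(\text{trace}/k)^k$. By (15) and (18),

$$
|\det F'(\vartheta)|^{2/k}=O\Bigl(\frac{\mathcal R}k\cdot\frac{\varepsilon^2}{kT}\cdot\frac{\mathcal R}k\Bigr)\qquad\text{for all }\|\vartheta\|\le1. \tag{19}
$$

**(D) The Jacobian determinant is large somewhere.** Let $\|y\|\le1/2$. By (17), the continuous map $\vartheta\mapsto\vartheta-F(\vartheta)+y$ sends the unit ball of $\mathbb R^k$ into itself. By Brouwer's theorem it has a fixed point, at which $F(\vartheta)=y$. Thus the image of the unit ball under $F$ contains the ball of radius $1/2$.

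The volume of this image is at most the integral of $|\det F'|$ over the unit ball. Hence $|\det F'(\vartheta)|\ge2^{-k}$ for some $\vartheta$ with $\|\vartheta\|\le1$. At this point, (19) gives

$$
\mathcal R^2=\Omega(k^3T/\varepsilon^2).
$$

Since $k\ge d/2$, Theorem 7 follows. ∎

## Appendix E. Proof of Corollary 8

It suffices to prove convergence along arbitrary sequences $\theta_T$ and $v_T$. For large $T$, we have $T\ge4R$, and Theorem 5 or Theorem 6 applies. Let $\Sigma_T$ be the image of $\sum_pn_pM_p$ under the map that removes the intercept. It is positive definite, because the actions span $\mathbb R^d$. Stability gives

$$
A_T=\Sigma_T^{-1/2}V_T\Sigma_T^{-1/2}\to I\quad\text{in probability}.
$$

In particular, $V_T$ is invertible with probability tending to one, so the definition of $Z_v$ on the remaining event is immaterial.

By Lemma 3(a), every available action satisfies $xx^\top\preceq c(D+2\gamma_P)M_P$. Here $c=1$ for a fixed action set and $c=2/\lambda_0$ for random sets. Hence

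$$
\max_t\,a_t^\top\Sigma_T^{-1}a_t\le c(D+2\gamma_P)/n_P\to0 .
$$

Consider the martingale sum $S_T=\sigma^{-1}\Sigma_T^{-1/2}\sum_ta_t\eta_t$. Its predictable covariance is $A_T$. The last display and subgaussianity imply the conditional Lindeberg condition. These are the two hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Applying it in each direction shows that $S_T$ converges in law to $N(0,I)$.

Let $u_T$ be the unit vector in the direction of $\Sigma_T^{-1/2}v_T$. Then

$$
Z_{v_T}=\frac{u_T^\top A_T^{-1}S_T}{\sqrt{u_T^\top A_T^{-1}u_T}}=u_T^\top S_T+o_{\mathbb P}(1).
$$

Every subsequence has a further subsequence along which $u_T$ converges. Hence $Z_{v_T}$ converges in law to $N(0,1)$. Since $\Phi$ is continuous, the distribution functions converge uniformly. ∎
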